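\documentclass{article}

\usepackage{amssymb,amsmath}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\pf}{\noindent Proof. }
\newcommand{\qed}{\hfill $\square$\smallskip}
\newcommand{\uno}{{\bf 1}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Computing the Exponential of a Subgenerator with Entrywise Accuracy
Independent of the Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a subgenerator of order $N$, with irreducible diagonal blocks of size at
most $m$, be given by its transition and killing rates. We prove that an entry
$P$ of its exponential has relative condition number $O(m(N+\log(1/P)))$,
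however large the rates are. For $P\le e^{-N}$ this order is optimal. We then
show that the exponential can be computed in working precision $\mu$ with
$O(N^3\log(1/\mu))$ operations. Barring underflow and overflow, each entry for
which $N^5\mu\log^2(e/P)$ is small has a relative error bounded in terms of $N$,
$\mu$ and $\log(1/P)$ alone. The algorithm preserves the block-triangular
block-Toeplitz structure met in fluid queues. For that structure, with fixed
block size and polynomially bounded exponents, the cost of entrywise accuracy
lies between that of $(\min,+)$-convolution and that of its counting version, up
to polylogarithmic factors.
\end{abstract}

\section{Introduction}

This paper is about the computation of $e^Q$ when $Q$ is a subgenerator of order
$N$, that is,
\[
q_{ab}\ge0\quad(a\ne b),\qquad v:=-Q\uno\ge0 .
\]
We call the numbers $q_{ab}$, $a\neq b$, and $v_a$ the \emph{rates}. They are the
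data of the problem, and they determine the diagonal. The motivating example is
\begin{equation}\label{U}
Q=\TT(U)=\left[\begin{array}{cccc}
U_0 & U_1 & \ldots & U_{n-1}\\
    & U_0 & \ddots & \vdots \\
    &     & \ddots & U_1 \\
0   &     &        & U_0
\end{array}\right],
\end{equation}
with $m\times m$ blocks and $N=nm$.

\subsection{Origin of the problem}

The matrix \eqref{U} appears when the time horizon of a Markovian fluid queue is
replaced by an Erlang variable \cite{aau,dl}. Bini, Dendievel, Latouche and Meini
\cite{bdlm} compute its exponential by three methods based on the FFT. Their
methods have two limitations. Small entries need not have any correct digit.
Moreover, the error bounds or the number of squarings grow with
\[
\alpha=\max_a|q_{aa}| .
\]
In the application $\alpha$ is proportional to the initial fluid level, and it is
large whenever the model has several time scales.

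The existing entrywise theory of the exponential shares the second limitation.
The perturbation bound of Xue and Ye \cite{x08} has a factor of order $N+\alpha$,
and the error analyses of Xue and Ye \cite{x13} and of Shao, Gao and Xue
\cite{sgx} inherit it. If the diagonal is perturbed independently, this cannot be
avoided: for $Q=\alpha\left[\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right]$,
a relative change $\epsilon$ of the diagonal multiplies $e^Q$ by
$e^{-\alpha\epsilon}$.

For stationary quantities, it has long been known that the difficulty disappears
when the rates are taken as the data. O'Cinneide \cite{oc93} proved that the
stationary vector has entrywise condition number $O(N)$ and that the GTH
algorithm \cite{gth} computes it accurately. Alfa, Xue and Ye \cite{axy} extended
this to inverses of M-matrices in triplet representation. Riccati equations and
square roots are now treated in the same way \cite{np,inp}. The exponential is
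missing from this list. For instance, Nguyen and Poloni \cite[Section 4.5]{np}
have triplets for all the matrices of a fluid queue, but leave the last step to
methods which depend on the norm. Perturbation bounds that hold uniformly in time
are also available, but they involve the rate of convergence to equilibrium
\cite{mit}.

\subsection{Main results}

Let $m$ bound the size of the irreducible diagonal blocks of $Q$. One may always
take $m=N$, and in \eqref{U} one may take the block size. For a positive entry
$P_{ij}$ of the exponential, set
\[
\ell=\log(1/P_{ij}),\qquad \Lambda=1+\ell .
\]

The first result is a counterpart of O'Cinneide's theorem for transient
probabilities. A small relative change $\epsilon$ of the rates causes a relative
change
\begin{equation}\label{main1}
O\big(m(N+\ell)\,\epsilon\big)
\end{equation}
of $P_{ij}$ (Theorem \ref{thm:cond}). No irreducibility, reversibility or mixing
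assumption is made. Since $\alpha$ does not appear, the bound holds for $e^{tQ}$
at every time $t$. It is optimal up to a constant when $\ell\ge N$
(Proposition \ref{prop:sharp}).

The second result is the corresponding algorithm. We use the Erlangian
approximation $(I-Q/s)^{-s}$, which Ross \cite{ross} proposed to evaluate by
repeated squaring. The inverse is computed by the GTH-like algorithm, the rows
are normalized after each squaring, and one extrapolation step is applied. These
ingredients are standard; what is new is their analysis. Let $\mu$ be the machine
precision and let $\eta=O(N^3\mu)$ be the accuracy of the inversion. With $s$ of
order $1/\eta$, and barring underflow and overflow, each entry for which
$(N\Lambda)^2\eta$ is small has relative error
\begin{equation}\label{main2}
O\big(m(N+\Lambda)\,\eta\log(1/\eta)+(N\Lambda)^4\eta^2\big)
\end{equation}
(Theorem \ref{thm:stab}). The usual analysis of squaring would only give an error
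of order $s\eta$, that is, of order one. The cost is $O(N^3\log(1/\mu))$
operations, all in working precision.

For the matrix \eqref{U} the same algorithm costs $O(n^2m^3\log(1/\mu))$
operations. We also show why the speed of the FFT is hard to combine with
entrywise accuracy for arbitrary blocks. For fixed $m$ and polynomially bounded
exponents, the problem contains $(\min,+)$-convolution and reduces to its
counting version (Theorem \ref{thm:minplus}).

The proofs start from the steepest increase property of phase-type densities, due
to O'Cinneide and Yao. The main idea is the following. A change in the rates out
of a state changes the law of the excursions from that state, and so acts as a
random shift of time. A state which is visited very often must have short
excursions, and the steepest increase property makes short shifts harmless. The
two effects compensate each other, and this removes $\alpha$.

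We do not claim that the term $mN$ in \eqref{main1} or the powers of $N$ in
\eqref{main2} are optimal, and we report no numerical experiments.

Section \ref{sec:der} bounds the time derivatives of the exponential and the
error of the Erlangian approximation. Section \ref{sec:pow} contains the
perturbation analysis. The algorithm is analysed in Section \ref{sec:alg}, and
Section \ref{sec:toep} deals with the matrix \eqref{U}.

\section{The exponential of a subgenerator and its derivatives in time}
\label{sec:der}

Inequalities between matrices are entrywise, and $C$ denotes absolute constants
which may change from line to line. For nonnegative arrays we write
$X\approx_y Y$ if $e^{-y}Y\le X\le e^yY$. We add an absorbing state and put
\[
\wh Q=\begin{bmatrix}Q&v\\0&0\end{bmatrix},\qquad
P(t)=e^{t\wh Q},\qquad P=P(1),\qquad R_s=(I-\wh Q/s)^{-1}.
\]
The matrices $P(t)$ and $R_s$ are stochastic of order $N+1$. For $t>0$ they have
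the same zero pattern, and their communicating classes have at most $m$ states.
The leading block of $P$ is $e^Q$.

\subsection{The steepest increase property}

We rely on the following result; see also \cite{hhht}.

\begin{theorem}[O'Cinneide \cite{oc99}, Yao \cite{yao}]\label{thm:yao}
If $f$ is the density of a phase-type distribution with $d$ phases, then
$f(t)/t^{d-1}$ is nonincreasing for $t>0$.
\end{theorem}

Take an irreducible generator of order $N+1$ and add killing at rate $\delta$ in
state $j$. The absorption density from state $i$ is $\delta$ times the $(i,j)$
entry of the exponential of the resulting subgenerator. Let $\delta\to0$, and use
the fact that irreducible generators are dense. We find that $P_{ij}(t)/t^N$ is
nonincreasing for every $\wh Q$, that is,
\begin{equation}\label{steep}
tP'(t)\le N P(t).
\end{equation}

Call a nonnegative matrix $S$ \emph{$(c,s)$-regular}, where $c\ge1$, if
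\begin{equation}\label{reg}
S^{k+1}\le(1+c/k)\,S^k\qquad\hbox{for all integers $k$ with }c\le k\le s .
\end{equation}
Call it \emph{$c$-regular} if this holds for every $s$.

\begin{proposition}\label{prop:reg}
The matrices $P(\tau)$, $\tau>0$, and $R_s^h$, $h=1,2,\ldots$, are $2N$-regular.
\end{proposition}

\pf
We have $R_s^k=\int_0^\infty f_k(t)P(t)\,dt$, where
$f_k(t)=s^kt^{k-1}e^{-st}/(k-1)!$, and $(tf_k)'=k(f_k-f_{k+1})$. Multiplying
\eqref{steep} by $f_k$ and integrating by parts gives
$R_s^{k+1}\le(1+N/k)R_s^k$. Hence $S=R_s^h$ satisfies $S^{k+1}\le e^{N/k}S^k$.
The same inequality holds for $S=P(\tau)$, since $P(t)/t^N$ is nonincreasing.
Finally, $e^x\le1+2x$ on $[0,1]$.
\qed

\subsection{Derivatives and the Erlangian approximation}

Inequality \eqref{steep} is one-sided. An interpolation argument of the kind that
is classical for multiply monotone functions turns it into a two-sided one.

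\begin{proposition}\label{prop:der}
For integers $K\ge2$ and $0\le k\le K$, and for $t>0$,
\[
|t^kP^{(k)}_{ij}(t)|\le(6KN)^k\,P_{ij}(t)^{1-k/K}.
\]
\end{proposition}

\pf
After rescaling $Q$, it suffices to treat $t=1$. Put $\tau=1/(K+1)$ and
$\kappa=N/\tau$. By \eqref{steep}, the matrix $Y=(\kappa I-\wh Q)P(\tau)$ is
nonnegative. For $t\ge1$ and $k\le K+1$, the matrix
\[
B_k(t)=(\kappa I-\wh Q)^kP(t)=Y^kP(t-k\tau)
\]
is therefore nonnegative, with row sums $\kappa^k$. The functions
$g_k(t)=e^{-\kappa(t-1)}B_k(t)_{ij}$ decay exponentially and satisfy
$g_k'=-g_{k+1}$. Thus
\[
(K-k)!\,g_k(1)=\int_1^\infty(t-1)^{K-k}g_{K+1}(t)\,dt,\qquad 0\le k\le K .
\]
By H\"older's inequality,
\[
(K-k)!\,g_k(1)\le(K!\,g_0(1))^{1-k/K}g_K(1)^{k/K}.
\]
Since $g_K(1)\le\kappa^K$, $K!/(K-k)!\le K^k$ and $K!\ge(K/e)^K$, we obtain
$g_k(1)\le(e\kappa)^kP_{ij}^{1-k/K}$. Now expand
$\wh Q^k=(\kappa I-(\kappa I-\wh Q))^k$, and use $P_{ij}\le1$ and
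$(1+e)\kappa\le6KN$.
\qed

\begin{theorem}\label{thm:erl}
If $P_{ij}>0$ and $s\ge C(N\Lambda)^2$ is an integer, then
\[
\Big|(R_s^s)_{ij}-P_{ij}-\frac{P''_{ij}(1)}{2s}\Big|\le
C\frac{(N\Lambda)^4}{s^2}P_{ij},\qquad
|(R_s^s)_{ij}-P_{ij}|\le C\frac{(N\Lambda)^2}{s}P_{ij}.
\]
\end{theorem}

\pf
Let $K=\lceil\Lambda\rceil+3$, $\phi(t)=P_{ij}(t)^{1/K}$ and $t_*=\max(t,1/t)$.
Proposition \ref{prop:der} gives $|t\phi'(t)|\le6N$. As $\phi(1)\ge1/e$, it
follows that
\[
\phi(t)\le\phi(1)(1+6eN\log t_*)\le\phi(1)\,t_*^{17N}.
\]
A second application of Proposition \ref{prop:der} yields, with $b=17KN+4$,
\begin{equation}\label{derb}
|P^{(k)}_{ij}(t)|\le(6eKN)^k\,t_*^{\,b}\,P_{ij},\qquad k\le4,\quad t>0 .
\end{equation}
We have $R_s^s=\E P(\Gamma)$, where $\Gamma$ is an Erlang variable with $s$
stages and mean $1$. Its central moments of orders $2$, $3$ and $8$ are $1/s$,
$2/s^2$ and $O(s^{-4})$. For $s\ge16b^2$, both
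\[
\E\Gamma^{2b}=\prod_{r=0}^{2b-1}(1+r/s)\qquad\hbox{and}\qquad
\E\Gamma^{-2b}=\prod_{r=1}^{2b}(1-r/s)^{-1}
\]
are bounded by an absolute constant. By the Cauchy--Schwarz inequality,
$\E[(\Gamma-1)^4\Gamma_*^b]\le C/s^2$. Both claims now follow from \eqref{derb}
and from Taylor's formula at $t=1$ with a remainder of order four.
\qed

\section{Perturbation results}\label{sec:pow}

\subsection{Powers of a regular stochastic matrix}

The next estimate governs both the conditioning of the exponential and the
rounding errors of the squaring phase. The point is that the exponent $s$ does
not appear as a factor in the bound.

\begin{theorem}\label{thm:key}
Let $S$ be a $(c,s)$-regular stochastic matrix of order at most $c$, whose
communicating classes have at most $m$ states. Let $E\uno=0$ and
$|E|\le\epsilon S$. If $\pi=(S^s)_{ij}>0$, then
\[
\Big|\sum_{k=0}^{s-1}(S^kES^{s-1-k})_{ij}\Big|\le
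77\,\epsilon\, m\,\big(c+\log(1/\pi)\big)\,\pi .
\]
\end{theorem}

\pf
The left side is at most $\epsilon s\pi$, so we may assume that $s\ge12c$. Let
$(X_k)$ be the Markov chain with transition matrix $S$, and let $L_a$ be the
number of its visits to state $a$ at the times $0,\ldots,s$. Write the sum as
$\sum_aD_a$, where
\[
D_a=\sum_{k=0}^{s-1}(S^k)_{ia}\sum_bE_{ab}(S^{s-1-k})_{bj}.
\]

\emph{Step 1: the perturbation as a shift of time.}
Fix $a$, and let $T\in\{1,2,\ldots,\infty\}$ be the first return time to $a$.
Define
\[
g(k)=\sum_{r=0}^k(S^r)_{ia}(S^{k-r})_{aj}\quad(k\ge0),\qquad
g(k)=0\quad(-\infty\le k<0).
\]
In particular, $g(s)=\E_i[L_a;X_s=j]$. Write $E_{ab}=e_bS_{ab}$ with
$|e_b|\le\epsilon$, so that $\E_ae_{X_1}=0$. By the strong Markov property, for
$l\ge1$,
\[
\sum_bE_{ab}(S^{l-1})_{bj}
=\E_a[e_{X_1};X_l=j,T>l]+\E_a[e_{X_1}(S^{l-T})_{aj};T\le l].
\]
Set $l=s-k$, multiply by $(S^k)_{ia}$ and sum over $k$. In the first term, $k$ is
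the time of the last visit to $a$, so this term contributes at most $\epsilon\pi$
in modulus. The second term contributes
\[
\E_a[e_{X_1}g(s-T)]=-\E_a[e_{X_1}Z],\qquad Z=g(s)-g(s-T).
\]
The same decomposition without the factor $e_{X_1}$ gives
\[
\E_aZ=\sum_{k=0}^s(S^k)_{ia}\Pr\nolimits_a[X_{s-k}=j,\ T>s-k]\ge0 .
\]
Hence $\E_a|Z|\le2\E_aZ_+$, where $Z_+=\max(Z,0)$, and
\begin{equation}\label{Da}
|D_a|\le\epsilon\pi+2\epsilon\,\E_aZ_+ .
\end{equation}
Only an upper bound on the increase of $g$ is therefore needed.

\emph{Step 2: $g$ increases slowly.}
Let $s/2\le k<s$, and denote by $t_0,\ldots,t_k$ the terms of $g(k)$. The
interval $[k/3,2k/3]$ contains at least $k/6$ integers. One of them, say $h$,
thus satisfies $t_h\le6g(k)/k$. In the term $(S^r)_{ia}(S^{k+1-r})_{aj}$ of
$g(k+1)$, apply \eqref{reg} to the second factor if $r\le h$, and to the first
factor if $r>h$. The exponents involved are at least $k/3\ge c$. Every $t_r$ is
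obtained once, except $t_h$, which is obtained twice. Therefore
\[
g(k+1)\le(1+3c/k)(g(k)+t_h)\le e^{9c/k}g(k)\le e^{18c/s}g(k).
\]
Put $\xi(u)=\min(1,18cu/s)$. We have shown that $g(s)-g(s-u)\le\xi(u)g(s)$ for
$u\le s/2$. The same holds for larger $u$, because then $\xi(u)=1$. With
$\gamma_a=\E_a\xi(T)$, inequality \eqref{Da} becomes
\begin{equation}\label{Da2}
|D_a|\le\epsilon\pi\big(1+2\,\E_i[\gamma_aL_a\mid X_s=j]\big).
\end{equation}

\emph{Step 3: frequent excursions are short.}
Split the states into at most $m$ groups, each containing at most one state from
every communicating class, and fix a group $A$. Let $\sigma_1<\sigma_2<\cdots$ be
the times of the visits to $A$. Let $a_k=X_{\sigma_k}$, and let $T_k$ be the time
needed to return to $a_k$ after $\sigma_k$. If $\sigma_{k+1}$ is finite, then
$T_k$ is known at that time. Indeed, either $a_{k+1}=a_k$, or the chain has left
the class of $a_k$ and $T_k=\infty$.

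Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E_ae^{-\xi(T)}\le e^{-\gamma_a/2}$.
Conditioning successively at the times $\sigma_k$ gives
\[
\E_i\prod_{k:\ \sigma_k\le s}\exp\big(\gamma_{a_k}/2-\xi(T_k)\big)\le1 .
\]
The excursions completed by time $s$ occupy disjoint intervals, so their values
$\xi(T_k)$ add up to at most $18c$. Each state of $A$ has at most one further
excursion in the product, and these add at most $c$. Hence
\[
\E_i\exp\Big(\frac12\sum_{a\in A}\gamma_aL_a\Big)\le e^{19c}.
\]
Conditionally on $X_s=j$, this expectation is at most $e^{19c}/\pi$. By Jensen's
inequality,
\[
\E_i\Big[\sum_{a\in A}\gamma_aL_a\,\Big|\,X_s=j\Big]\le38c+2\log(1/\pi).
\]
Summing \eqref{Da2} over all the groups, we obtain
$\sum_a|D_a|\le\epsilon\pi\,(c+76mc+4m\log(1/\pi))$.
\qed

A matrix affected by rounding errors is in general neither an exponential nor a
power of a resolvent of a generator. The next lemma shows that it remains regular
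for as many steps as we shall need.

\begin{lemma}\label{lem:robust}
Let $S$ be $c$-regular, and let $\wt S\approx_yS$ with $(s+1)y\le1/10$. Then
$\wt S$ is $(8c,s)$-regular.
\end{lemma}

\pf
The matrix $B=e^{-y}S$ is $c$-regular, and $\wt S=B+\Delta$ with
$0\le\Delta\le zB$, where $z=e^{2y}-1$. Since $(1+z)^{s+1}\le5/4$, we have
$z\le1/(4s)$ and $B^k\le\wt S^k\le\frac54B^k$ for $k\le s+1$. In particular,
\begin{equation}\label{duh}
\sum_{r=0}^{k-1}\wt S^r\Delta B^{k-1-r}=\wt S^k-B^k\le\tfrac14B^k .
\end{equation}
We prove by induction that $\wt S^{k+1}-\wt S^k\le(8c/k)\wt S^k$ for
$c\le k\le s$. For $k\le3c$ this follows from $\wt S^{k+1}\le\frac52B^k$.

For $k>3c$, put $h=\lceil k/2\rceil$. The identity in \eqref{duh}, for $k$ and
$k+1$, gives
\[
\begin{split}
\wt S^{k+1}-\wt S^k={}&(B^{k+1}-B^k)+\wt S^h\Delta B^{k-h}\\
&+\sum_{r=0}^{h-1}\wt S^r\Delta(B^{k-r}-B^{k-1-r})
+\sum_{r=h}^{k-1}(\wt S^{r+1}-\wt S^r)\Delta B^{k-1-r}.
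\end{split}
\]
The first term is at most $(c/k)B^k$. The second is at most
$\frac54zB^{k+1}\le B^k/k$. In the first sum $k-1-r\ge k/3\ge c$, so the
regularity of $B$ applies. In the second sum $r\ge k/2$, so the induction
hypothesis applies. Each summand is thus at most $16c/k$ times the corresponding
summand in \eqref{duh}. The total is at most $(5c+1)B^k/k\le(8c/k)\wt S^k$.
\qed

\subsection{Conditioning of the exponential}

\begin{theorem}\label{thm:cond}
Let $Q$ and $\wt Q$ be subgenerators whose rates satisfy
$\wt q_{ab}\approx_\epsilon q_{ab}$, $a\ne b$, and
$\wt v_a\approx_\epsilon v_a$. Let $P_{ij}>0$, let $\wt P_{ij}$ be the
corresponding entry for $\wt Q$, and put $\wt\ell=\log(1/\wt P_{ij})$. Then, for
every $\epsilon\ge0$,
\begin{equation}\label{global}
e^{-154m\epsilon}\le\frac{N+\wt\ell}{N+\ell}\le e^{154m\epsilon}.
\end{equation}
In particular, if $154\,m(N+\ell)\epsilon\le1$, then
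\[
|\wt P_{ij}-P_{ij}|\le C\,m(N+\ell)\,\epsilon\,P_{ij}.
\]
\end{theorem}

\pf
Let $F\uno=0$ and $|F_{ab}|\le\epsilon\wh Q_{ab}$ for $a\ne b$. For an integer
$s\ge\max(1,\alpha)$, put $S=P(1/s)$ and $E=F/s$. We have
$S_{ab}\ge e^{-\alpha/s}\wh Q_{ab}/s$ for $a\ne b$, and
$S_{aa}\ge e^{-\alpha/s}$. Hence $|E|\le\epsilon e^{\alpha/s}S$.

By Proposition \ref{prop:reg}, Theorem \ref{thm:key} applies with $c=2N$. As
$s\to\infty$, the sum in that theorem tends to the G\^ateaux derivative of the
exponential in the direction $F$, and we obtain
\[
\Big|\int_0^1\big(P(t)FP(1-t)\big)_{ij}\,dt\Big|\le
154\,\epsilon\,m\,(N+\ell)\,P_{ij}.
\]
Now join each nonzero rate $q$ to its perturbation $\wt q$ by the path
$q^{1-\theta}\wt q^{\,\theta}$, $0\le\theta\le1$. The zero pattern is constant
along this path, and the derivative of the generator is a direction $F$ of the
above kind. Thus $|\frac{d}{d\theta}\log(N+\ell(\theta))|\le154m\epsilon$, which
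gives \eqref{global}. Under the additional hypothesis,
$|\wt\ell-\ell|\le308\,m(N+\ell)\epsilon\le2$, and the last claim follows.
\qed

The factor $m\ell$ cannot be improved, nor can the linear dependence on $m$ of
the exponent in \eqref{global}.

\begin{proposition}\label{prop:sharp}
For all $N\ge m\ge1$, $\lambda>0$ and $\epsilon>0$, there are sequences of pairs
$Q,\wt Q$ as in Theorem \ref{thm:cond} along which
\[
P_{11}\to e^{-\lambda},\qquad \wt P_{11}\to\exp(-\lambda e^{(2m-1)\epsilon}).
\]
\end{proposition}

\pf
We may add isolated states, and the case $m=1$ is immediate, so let $N=m\ge2$.
Consider the birth-and-death chain on $\{1,\ldots,m\}$ with upward rates $u$,
downward rates $d$, and killing rate $u$ in state $m$. Let $d/u\to\infty$ with
$u^m/d^{m-1}=\lambda$.

The Laplace transform of $P_{11}(t)$ is $1/(x+u(1-h(x)))$, where $h$ is the
transform of the defective passage time from state $2$ to state $1$. By the
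gambler's ruin formula,
\[
u(1-h(0))=u\,\frac{d/u-1}{(d/u)^m-1}\to\lambda .
\]
The mean time until passage or killing is at most $1/(d-u)$, so that
$0\le u(h(0)-h(x))\le xu/(d-u)\to0$. The transform therefore tends to
$1/(x+\lambda)$.

The function $P_{11}(t)$ is nonincreasing, because $Q$ is diagonally similar to a
symmetric negative definite matrix. Hence $P_{11}(1)\to e^{-\lambda}$. Replacing
$u$ by $e^\epsilon u$ and $d$ by $e^{-\epsilon}d$ multiplies $\lambda$ by
$e^{(2m-1)\epsilon}$.
\qed

\section{Computing the exponential of a subgenerator}\label{sec:alg}

We assume that each floating point operation returns the exact result multiplied
by a factor in $[e^{-\mu},e^\mu]$. In particular, underflow and overflow do not
occur. We denote by $\NN(W)$ the matrix obtained by dividing each row of $W$ by
its sum.

The matrix $I-\wh Q/s$ is an M-matrix whose row sums are all equal to $1$. The
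GTH-like algorithm \cite{axy} computes its inverse from the off-diagonal entries
and the row sums, without subtractions, in $O(N^3)$ operations. The computed
inverse satisfies
\begin{equation}\label{eta}
W\approx_\eta R_s,\qquad \eta=O(N^3\mu),
\end{equation}
whatever the rates are; see also \cite[Theorem 4.1]{np} and
\cite[Theorem 3]{inp}. The reason is that each of the $N$ elimination steps
perturbs the data of the Schur complement by $O(N\mu)$, and hence its inverse by
$O(N^2\mu)$.

Fix $\eta\ge(N+1)\mu$ for which the relation $W\approx_\eta R_s$ is guaranteed.
The method is given in Algorithm \ref{alg}. It takes $O(N^3\log(1/\eta))$
operations.

\begin{algorithm}
\caption{Exponential of a subgenerator by Erlangization and normalized
squaring}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{The rates of $Q$; the bound $\eta\le1/320$}
\Output{An approximation $Y$ of $P$, whose leading block is $e^Q$}
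\BlankLine
$p_0=\lfloor\log_2(1/(160\eta))\rfloor$

\For{$p=p_0-1,\ p_0$}{
Compute $W=(I-2^{-p}\wh Q)^{-1}$ by the GTH-like algorithm, and set $Z=\NN(W)$

\For{$l=1,\ldots,p$}{$W=Z^2$, $Z=\NN(W)$}

$Y_p=Z$
}
$Y=2Y_{p_0}-Y_{p_0-1}$
\end{algorithm}

\subsection{Numerical stability}

In exact arithmetic the normalization has no effect. In floating point arithmetic
it allows us to regard each rounding error as a perturbation with zero row sums,
to which Theorem \ref{thm:key} applies.

\begin{theorem}\label{thm:stab}
Let $Y$ be computed by Algorithm \ref{alg} in the above arithmetic. If
$P_{ij}=0$, then $Y_{ij}=0$. If $P_{ij}>0$ and $(N\Lambda)^2\eta\le1/C$, then
\[
\frac{|Y_{ij}-P_{ij}|}{P_{ij}}\le
C\,m(N+\Lambda)\,\eta\log(1/\eta)+C(N\Lambda)^4\eta^2 .
\]
\end{theorem}

\pf
Fix one of the two values of $p$. Put $s=2^p$ and $R=R_s$, so that
$1/640<s\eta\le1/160$. Let $W_l$ and $Z_l$ be the computed matrices after $l$
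squarings. Let $S_l=\NN(W_l)$, where the normalization is now exact. Then $S_l$
is stochastic and $Z_l\approx_\eta S_l$.

Define the stochastic matrices $T_0=R$ and $T_l=S_{l-1}^2$, $l\ge1$. A computed
product of nonnegative matrices is within a factor $e^{\pm\eta}$ of the exact
one. Hence $W_l\approx_{3\eta}T_l$, and so
\begin{equation}\label{local}
S_l\approx_{6\eta}T_l .
\end{equation}
Starting from $S_0\approx_{2\eta}R$, induction gives
$S_l\approx_{(8\cdot2^l-6)\eta}R^{2^l}$. This already proves the claim on zero
entries. It also shows that the stochastic matrices
\[
S(\theta)=T_l+\theta(S_l-T_l),\qquad 0\le\theta\le1,
\]
satisfy $S(\theta)\approx_{y}R^{2^l}$ with $y=8\cdot2^l\eta$.

Put $s_l=s/2^l$. The matrix $R^{2^l}$ is $2N$-regular, and
$(s_l+1)y\le16s\eta\le1/10$. By Lemma \ref{lem:robust}, $S(\theta)$ is
$(16N,s_l)$-regular. It has the same communicating classes as $R$, and
\begin{equation}\label{crude}
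S(\theta)^{s_l}\approx_{1/20}R^s .
\end{equation}
By Theorem \ref{thm:erl} and the hypothesis on $\Lambda$, we have
$P_{ij}/2\le(R^s)_{ij}\le2P_{ij}$. Thus $\log(1/(S(\theta)^{s_l})_{ij})\le\Lambda$.

The matrix $E=S_l-T_l$ has zero row sums, and \eqref{local} gives
$|E|\le7\eta S(\theta)$. Theorem \ref{thm:key} now yields
\[
\Big|\frac d{d\theta}\log(S(\theta)^{s_l})_{ij}\Big|\le Cm(N+\Lambda)\eta .
\]
Integrate over $\theta$ and sum over $l=0,\ldots,p$. The sum telescopes, because
$T_l^{s_l}=S_{l-1}^{s_{l-1}}$ for $l\geq1$. We find that
\[
\big|\log(S_p)_{ij}-\log(R^s)_{ij}\big|\le Cm(N+\Lambda)(p+1)\eta .
\]
By \eqref{crude}, the left side is also at most $1/20$. Since
$Y_p\approx_\eta S_p$, it follows that
\[
|(Y_p)_{ij}-(R_s^s)_{ij}|\le Cm(N+\Lambda)\,\eta\log(1/\eta)\,P_{ij}.
\]
Finally, let $s=2^{p_0}$. The terms of order $1/s$ in Theorem \ref{thm:erl}
cancel in $2R_s^s-R_{s/2}^{s/2}$. The $(i,j)$ entry of this matrix therefore
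differs from $P_{ij}$ by at most $C(N\Lambda)^4\eta^2P_{ij}$. The last line of
the algorithm operates on numbers of size $O(P_{ij})$, so it adds an error
$O(\mu P_{ij})$.
\qed

\section{The exponential of a block-triangular block-Toeplitz subgenerator}
\label{sec:toep}

Let $Q=\TT(U)$. The data are now the off-diagonal entries of $U_0$, the entries
of $U_1,\ldots,U_{n-1}$, and the vector $v_0=-\sum_kU_k\uno$. The killing rates
of block-row $i$ are
\begin{equation}\label{tail}
v_i=v_0+\sum_{k=n-i}^{n-1}U_k\uno,\qquad i=0,\ldots,n-1 .
\end{equation}
They are sums of data, so Theorem \ref{thm:cond} applies and gives the condition
number $O(m(nm+\ell))$.

\subsection{Method based on normalized squaring}

Every matrix of Algorithm \ref{alg} has a leading block of the form $\TT(Z)$. Its
last column is obtained from its first block-row by the analogue of \eqref{tail}.
We therefore compute and store only the first block-row, including its part of
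the last column. A squaring by direct convolution then costs $O(n^2m^3)$
operations.

For the inversion, we compute $V_0=(I-U_0/s)^{-1}$ by the GTH-like algorithm,
using the row sums $\uno+v_{n-1}/s$. The remaining blocks are
\[
V_k=V_0\sum_{l=1}^k(U_l/s)V_{k-l},\qquad k=1,\ldots,n-1,
\]
and the first block of the last column is $\sum_kV_kv_k/s$. These formulas
contain no subtraction. Each value of $k$ adds $O((m^3+nm)\mu)$ to the relative
error, so we may take $\eta=Cn(m^3+nm)\mu$.

In each block-row, every nonzero entry is a sum of entries of the first
block-row. A relation $\approx_y$ between first block-rows thus extends to the
full matrices. Normalizing the first block-row also normalizes all the others.
The proof of Theorem \ref{thm:stab} therefore applies unchanged, with $N=nm$ and
this value of $\eta$. The total cost is $O(n^2m^3\log(1/\mu))$.

\subsection{The cost of entrywise accuracy}

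The algorithms of \cite{bdlm} are nearly linear in $n$, and it is natural to ask
whether this speed can be kept. Given integer sequences $(a_i)$ and $(b_j)$ of
length $n$, their $(\min,+)$-convolution is the sequence
$\min_{i+j=k}(a_i+b_j)$. The counting version also asks for the number of
minimizing pairs for each $k$. The encoding of sums as exponents in part (ii)
below is standard.

\begin{theorem}\label{thm:minplus}
Fix $m$ and $c\ge2$. Assume that the data of $\TT(U)$ are binary floating point
numbers with $O(\log n)$ significant bits and exponents of modulus at most $n^c$.
Consider the entries of the first block-row of $e^{\TT(U)}$ which are at least
$2^{-n^c}$.
\begin{enumerate}
\item[(i)] They can be computed with relative error $n^{-c}$ by means of
$(\log n)^{O(1)}$ counting $(\min,+)$-convolutions of length $n$ with entries of
size $n^{O(1)}$, and $n(\log n)^{O(1)}$ further bit operations.
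\item[(ii)] For large $n$, the $(\min,+)$-convolution of two sequences of length
$n$ with entries in $[0,n^{c-1}]$ reduces, in nearly linear time, to computing
such entries within a factor $2$ for an instance with $m=1$ and $12n$ blocks.
\end{enumerate}
\end{theorem}

\pf
(i) By Theorem \ref{thm:erl}, it suffices to approximate $(I-\TT(U)/s)^{-s}$ for
a power of two $s=n^{O(1)}$. Let $B$ be the strictly block-triangular
block-Toeplitz matrix with blocks $V_0U_k/s$, $k\ge1$. Since $B^n=0$,
\[
(I-\TT(U)/s)^{-1}=\prod_{0\le l<\log_2n}\big(I+B^{2^l}\big)\cdot(I_n\otimes V_0).
\]
Together with the squarings, this amounts to $O(\log n)$ products of nonnegative
matrices, each consisting of $m^3$ scalar convolutions. Relative errors are
amplified by a factor $n^{O(1)}$, and all exponents remain of size $n^{O(1)}$. It
is therefore enough to perform each convolution with $\beta=O(\log n)$ correct
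bits in every entry.

A nonnegative sequence with $\beta$-bit entries is a sum of $\beta$ sequences
whose nonzero entries are powers of two. Split each of these further according to
the exponent modulo $\beta'=\beta+\lceil\log_2n\rceil$. Consider two of the
resulting sequences, $(2^{-a_i})$ and $(2^{-b_j})$, where zeros are encoded by a
sufficiently large exponent. All sums $a_i+b_j$ arising from nonzero entries are
congruent modulo $\beta'$. Hence the terms of $\sum_{i+j=k}2^{-a_i-b_j}$ which
are not maximal make up a fraction at most $n2^{-\beta'}\le2^{-\beta}$ of the
sum. The maximal terms are given by one counting $(\min,+)$-convolution. There
are $(\beta\beta')^2$ pairs of sequences, and their contributions are added
without cancellation.

(ii) Put $M=\lceil\log_2(8n)\rceil$ and $v_0=0$. For $0\le i<n$, set
\[
U_{4n+i}=2^{-M(a_i+1)},\qquad U_{6n+i}=2^{-M(b_i+1)},
\]
and let $U_k=0$ for all other $k\ge1$. Then $-1/4\le U_0<0$. An index $10n+k$,
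with $0\le k\le2n-2$, can only be reached by adding one index from each of the
two ranges. The corresponding entry of the exponential is thus
\[
e^{U_0}\sum_{i+j=k}2^{-M(a_i+b_j+2)}.
\]
Let $x$ be the largest term of this sum. An approximation within a factor $2$
lies in $[3x/8,\,2nx]$. Since $2^M\ge8n$, these intervals are disjoint for the
different possible values of $x$. The approximation therefore determines $x$, and
with it the minimum. The data and these entries satisfy the stated bounds when
$n$ is large.
\qed

\begin{remark}\rm
A nearly linear algorithm which is entrywise accurate on all inputs of Theorem
\ref{thm:minplus} would give a nearly linear algorithm for
$(\min,+)$-convolution, and none is known. Truly subquadratic algorithms for that
problem have recently been found by Alman and Vassilevska Williams \cite{avw};
for reductions from counting to detection, see \cite{cvx}. Part (ii) does not
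exclude faster methods for special classes of blocks. Nor does it concern weaker
error criteria, such as those used in stable polynomial multiplication
\cite{vdh,bui}.
\end{remark}

\end{document}
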